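# The Price of an Unknown Channel: Exact Minimax Regret of Online Code Selection from Coarsened Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A sender transmits $T$ blocks of length $n$. For each block it picks one of $K$ unknown channels and any error-correcting code, and it learns only whether decoding succeeded. We determine how much throughput it must lose against the best channel and the best code. Consider any regular one-parameter family of discrete memoryless channels, with capacity $C$ and dispersion $V$. For fixed $K\ge2$ and long horizons, the minimax regret is asymptotically that of a Gaussian bandit whose noise variance is the largest value of $C\sqrt{V/(n\ln n)}$. Uniformly in $K$, its order is $\sqrt{KT}/(n\ln n)^{1/4}$, up to an additive $K\ln^2n$. On binary symmetric channels, reporting the error count of each decoded block lowers the variance to $V/n$, and revealing the entire noise gives no further gain. For one channel and $T=o(n)$, the minimax regret is $\frac12C_{\max}\ln(1+T/\sqrt n)+o(\ln n)$.

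## 1 Introduction

The code used on a communication link determines both its throughput and what the sender learns about the channel. Li et al. [2026] model this as a bandit with action-dependent coarsened feedback. For code selection they prove regret $\widetilde O(B\sqrt{KT})$, with a constant $B$ that can be exponential in the block length. Their lower bounds concern other instances, and their evidence that error counts improve on acknowledgements is experimental. This leaves open how the cost of learning depends on the block length, and how much a finer report is worth.

**Bandit formulation.** The tasks are channels, and the options are *all* codes of length $n$. The benchmark is the exact finite-blocklength optimum. The lower bounds therefore also cover codes designed solely to probe the channel.

**Why existing analyses are insufficient.** There are doubly exponentially many options, and the optimal ones have no known description. Normal approximations give their throughput only up to an error of order $(\ln n)/n$. Over a long horizon, this error exceeds the regret we want to measure.

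**Our approach.** An optimal code fails with probability $q_*\asymp(n\ln n)^{-1/2}$. We show that the information in an acknowledgement is controlled by the failure probability, so extra information must be paid for in throughput. We also show that the throughput curve of every near-optimal code is almost tangent to the optimal curve. This determines how informative such a code is without identifying it.

**Contributions.** The table lists the results, whose conditions appear in Sections 5 and 6. The constant $\gamma_K$ is the minimax constant of the $K$-armed Gaussian bandit.

| Setting | Minimax regret |
|---|---|
| Acknowledgements, $K\ge2$ | $(\gamma_K+o(1))\sqrt T\,\max_p\big(C^2V/(n\ln n)\big)^{1/4}$ |
| Censored counts or full noise, binary symmetric channels, $K\ge2$ | $(\gamma_K+o(1))\sqrt T\,\max_p(V/n)^{1/2}$ |
| Acknowledgements, $K=1$, $T=o(n)$ | $\frac12C_{\max}\ln(1+T/\sqrt n)+o(\ln n)$ |

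Thus longer blocks reduce the regret with several channels. Censoring the counts costs nothing to first order, while reducing them to acknowledgements costs a factor of order $(n/\ln n)^{1/4}$.

## 2 Related Work

**Rate and channel selection.** The closest work is Li et al. [2026]. Combes and Proutiere [2015] give instance-dependent limits for a fixed finite set of rates, and Saxena et al. [2022] exploit a latent channel parameter. Outer-loop link adaptation (OLLA) [Sampath et al., 1997] is a stochastic approximation scheme [Wiesmayr et al., 2025]. Maggi et al. [2026] bound the regret of an associated estimation loss. We know of no earlier minimax throughput regret over all codes.

**Finite-blocklength coding.** Our coding estimates use standard arguments [Strassen, 1962, Polyanskiy et al., 2010, Csiszár and Körner, 2011]. Polyanskiy et al. also optimize retransmission throughput for a known channel. Unknown channels have been studied with variable-length codes [Tchamkerten and Telatar, 2006, Yavas, 2026] and with occasional erasure-rate reports [Balasundaram and Jagannathan, 2025].

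**Bandits and pricing.** Atan et al. [2015] and Foster et al. [2021] give general tools for shared parameters. Our searches borrow from noisy bisection [Karp and Kleinberg, 2007], the confidence tuning of Audibert and Bubeck [2009], and the price search of Kleinberg and Leighton [2003]. Adusumilli [2025] develops Gaussian limits for fixed bandit models.

**Information and logarithmic regret.** Barnes et al. [2020] bound the Fisher information of quantized observations through the tails of the score, as we do. Logarithmic learning costs appear in adaptive design [Lai and Robbins, 1979], universal compression [Rissanen, 1984], and pricing, where Broder and Rusmevichientong [2012] use the van Trees inequality.

## 3 Problem Setting

### 3.1 General Code-Selection Model

Let $W_p$ be a channel between finite alphabets $\mathcal X$ and $\mathcal Y$. The parameter ranges over an open interval $U$ containing $\Theta=[a,b]$, where $a<b$. Write $I(P,W)$ for mutual information, and let $\log$ have base $|\mathcal X|$.

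**Assumption 1 (Regular family).** The following hold on $U$.

1. The entries of $W_p$ are positive and smooth in $p$.
2. There are input laws $P_p$, smooth in $p$, and a constant $c_0>0$ such that $I(P,W_p)\le C(p)-c_0\|P-P_p\|^2$ for all $P$, where $C(p):=I(P_p,W_p)$.
3. The dispersion $V(p):=\operatorname{Var}\log\frac{W_p(Y|X)}{(P_pW_p)(Y)}$, with $X\sim P_p$, is positive.
4. Larger parameters are worse: $\partial_pI(P_x,W_p)<0$ for all $x,p\in U$.

In particular, $L(p):=-C'(p)>0$.

A *code* $c$ consists of $M_c\le|\mathcal X|^n$ codewords of length $n$ and a decoder. Its rate is $\rho_c=n^{-1}\log M_c$. Its failure probability for a uniform message is $q_c(p)$. Define
$$\mu_c(p)=\rho_c(1-q_c(p)),\qquad v(p)=\max_c\mu_c(p),\qquad \Delta_c(p)=v(p)-\mu_c(p),$$
and let $c^\star(p)$ be a maximizer.

The parameters $p_1,\dots,p_K\in\Theta$ are unknown. In round $t$, the learner picks a channel $I_t$ and a code $c_t$, possibly at random. Under **ack** feedback it observes the failure indicator $F_t$, and hence the reward $r_t=\rho_{c_t}(1-F_t)$. With $v^*=\max_iv(p_i)$, the regret is
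$$R_T=\mathbb E\sum_{t=1}^T\big(v^*-\mu_{c_t}(p_{I_t})\big).$$
Let $R^*_{\rm ack}$ be its minimax value.

Implied constants depend only on the channel family and $\Theta$ unless stated otherwise. Throughout, $n$ is sufficiently large, and limits are taken as $n\to\infty$.

### 3.2 Binary Symmetric Channels as an Instance

For $0<a<b<1/2$, binary symmetric channels satisfy Assumption 1 with uniform input and $V=p(1-p)L^2$. For them we consider two finer reports:

- **cnt** adds the number of flipped bits when decoding succeeds.
- **full** adds the entire noise vector in every round.

For the codes of Li et al., their feedback lies between these two.

### 3.3 The Limiting Constants

Let $\mathcal G_K(m,H)$ be the $m$-round minimax regret for $K$ unit-variance Gaussian arms with means in $[0,H/\sqrt m]$. Set
$$\gamma_K(H)=\inf_m\frac{\mathcal G_K(m,H)}{\sqrt m},\qquad \gamma_K=\sup_H\gamma_K(H),$$
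$$\sigma_{\rm ack}^2=\max_{\Theta}C\sqrt{\frac{V}{n\ln n}},\qquad \sigma_{\rm cnt}^2=\sigma_{\rm full}^2=\max_\Theta\frac Vn .$$

## 4 Algorithms

Let $\varphi$ and $Q$ be the standard normal density and upper tail. Define $z_*>0$ and three further functions of $p$ by
$$C\varphi(z_*)=\sqrt{V/n},\qquad q_*=Q(z_*),\qquad \rho_*=C-z_*\sqrt{V/n},\qquad \omega=Cq_*/L .$$

The random code $c[x]$ is designed for parameter $x$ and is drawn afresh at each use. It has $\lceil|\mathcal X|^{n\rho_*(x)}\rceil$ independent codewords with law $P_x^n$. Its decoder maximizes the score
$$\max_{W'}\log\big(W'^n(\mathbf x|\mathbf y)/P_x^n(\mathbf x)\big),$$
where $W'$ ranges over channels from $\mathcal Y$ to $\mathcal X$. Design points are clipped to a fixed compact neighborhood of $\Theta$ in $U$.

### 4.1 Several Channels: Level-Search

**Definition 1.** A library of codes has *probes with parameter* $\bar q\in(0,1]$ if, for every $\lambda\in[0,1]$ and $\delta>0$, it supplies a possibly random code $c=c(\lambda,\delta)$ of fixed rate $\rho$ such that:

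- **(P1)** If $p\in\Theta$ and $\lambda\le v(p)\le\lambda+4\delta$, then $\mu_c(p)\ge\lambda-\delta/2$ and $q_c(p)\le\bar q$.
- **(P2)** If $\lambda\ge\min_\Theta v$, then $\rho\le\lambda+\bar q$.

Here $v$ is the maximum over that library.

For $\ell\ge1$, the routine $\mathrm{Sweep}(\lambda,\delta,\ell)$ visits the channels in order and sends $c(\lambda,\delta)$. It leaves a channel once the sum of $\lambda-\delta-r_t$ over the current visit exceeds $h=2\ell(1+\bar q/\delta)$. It *fails* when it leaves the last channel. A *timed* sweep stops and *passes* if it survives $N=\lceil6Kh/\delta\rceil$ rounds.

**Algorithm 1: Level-Search**

1. Put $\delta_k=\frac14(\frac34)^k$ and $\lambda_0=0$. Let $k_*$ be the least $k\ge0$ with $\delta_k\le\min\{\bar q,\sqrt{K\bar q/T}\}$, and put $\ell_k=1+k_*-k$.
2. For $k=0,\dots,k_*-1$, run a timed $\mathrm{Sweep}(\lambda_k+3\delta_k,\delta_k,\ell_k)$. Set $\lambda_{k+1}=\lambda_k+\delta_k$ if it passes, and $\lambda_{k+1}=\lambda_k$ otherwise.
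3. For $k=k_*,\dots,0$, run an untimed $\mathrm{Sweep}(\lambda_k,\delta_k,\ell_k)$. If all fail, play arbitrarily.

To attain the exact constant, we follow the search by local elimination and then a Gaussian bandit policy. Appendix B.2 specifies this variant.

### 4.2 One Channel: Ramp-OLLA

Let $\zeta\asymp\sqrt{(\ln n)/n}$ be as in Lemma 1.

**Algorithm 2: Ramp-OLLA**

1. Start with $x=b+\zeta$ and $w=1/2$.
2. Send $c[x],c[x-w^2],c[x-2w^2],\dots$ until the third failure, at design point $\hat x$.
3. If $w>\zeta$, set $w\leftarrow\max\{w^2,\zeta\}$, then $x\leftarrow\hat x+5w$, and return to step 2.
4. Put $x_0=\hat x$, $\hat q=q_*(\hat x)$ and $\hat\omega=\omega(\hat x)$. For $t\ge0$, send $c[x_t]$ and update
$$x_{t+1}=\operatorname{Proj}_{[\hat x-\zeta,\hat x+\zeta]}\Big(x_t+\frac{\hat\omega\,(F_t-\hat q)}{\sqrt{\ln n}+t\hat q}\Big).$$

Step 4 is OLLA with target failure probability $\hat q$ and a decreasing step size.

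## 5 Theoretical Analysis

**Theorem 1 (Uniform upper bound).** *For a library with probes, Algorithm 1 satisfies*
$$R_T\lesssim\sqrt{KT\bar q}+K\ln^2(e/\bar q)$$
*with a universal constant. Under Assumption 1, it follows that*
$$R^*_{\rm ack}\lesssim \frac{\sqrt{KT}}{(n\ln n)^{1/4}}+K\ln^2n .$$

Every code library of Li et al. has probes with $\bar q=1$ (Lemma 4). For $T\ge K$, its expected regret is therefore $O(\sqrt{KT})$ from acknowledgements alone, with no factor $B$.

**Theorem 2 (Sharp upper bound).** *Fix $K\ge2$. Let $\mathsf f={\rm ack}$ under Assumption 1, or let $\mathsf f\in\{{\rm cnt},{\rm full}\}$ on binary symmetric channels. If $T\sigma_{\mathsf f}^2\ge\ln^5n$, then*
$$R^*_{\mathsf f}\le(\gamma_K+o(1))\,\sigma_{\mathsf f}\sqrt T .$$

This theorem places no upper limit on $T$.

**Theorem 3 (One channel).** *Under Assumption 1, let $K=1$ and $T=o(n)$. Uniformly in $p\in\Theta$, Algorithm 2 satisfies*
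$$R_T\le\tfrac12C(p)\ln(1+T/\sqrt n)+o(\ln n).$$

The proofs are in Appendices B and C.

## 6 Lower Bounds

All three bounds hold under Assumption 1 and are proved in Appendix D.

**Theorem 4 (Uniform lower bound).** *For all $T\ge K\ge2$,*
$$R^*_{\rm ack}\gtrsim K+\frac{\sqrt{KT}}{(n\ln n)^{1/4}}.$$

**Theorem 5 (Sharp lower bound).** *Under the conditions of Theorem 2,*
$$R^*_{\mathsf f}\ge(\gamma_K-o(1))\,\sigma_{\mathsf f}\sqrt T .$$

**Theorem 6 (One channel).** *For $K=1$ and $T=o(n)$,*
$$R^*_{\rm ack}\ge\tfrac12C(a)\ln(1+T/\sqrt n)-o(\ln n).$$

Together with Section 5, these give the table in Section 1 and show that $\gamma_K\asymp\sqrt K$. On one channel, between horizons $\sqrt n$ and $n$, each factor of $e$ in the horizon costs half a block's payload to leading order.

## 7 Limitations

The channels are stationary and have a scalar parameter. Error detection is ideal, computation is unrestricted, and decoders have no memory across blocks. Theorems 1 and 4 match for $T\gtrsim K\sqrt n\ln^5n$, and leave a gap of at most a factor $\ln^2n$ below that. We do not determine the single-channel regret beyond $T=o(n)$. The $o(1)$ terms may decay slowly, and we report no experiments.

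## 8 Conclusion

Capacity and dispersion determine the cost of learning which channel and code to use, including its leading constant. Acknowledgements are weak feedback because good codes seldom fail, and no code design avoids this loss.

## A Structure of Codes

Estimates here are uniform over codes and over compact subintervals of $U$. Functions without an argument are evaluated at $p$. Put
$$s=\sqrt{V/n},\qquad\kappa=\varphi(z_*)/q_*,\qquad q_0=(n\ln n)^{-1/2},\qquad\xi=(\ln n)^{3/2}/\sqrt n .$$
Since $z_*^2=\ln(nC^2/(2\pi V))$, Mills' ratio and differentiation give
$$\kappa=z_*(1+O(1/\ln n)),\qquad s/\kappa=Cq_*=L\omega,\qquad q_*\asymp\omega\asymp q_0,\qquad\xi q_0=(\ln n)/n,$$
$$\rho_*'=-L+O\big(\sqrt{(\ln n)/n}\big),\qquad(\ln q_*)'=O(1),\qquad(\ln\omega)'=O(1).\tag{1}$$

We use Cramér's theorem [Petrov, 1975, Chen et al., 2013], together with Berry–Esseen for negative $z$. If $\Sigma$ is a sum of $n$ independent uniformly bounded variables, $\operatorname{Var}\Sigma\asymp n$, and $|z|\lesssim\sqrt{\ln n}$, then
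$$\Pr\big(\Sigma\le\mathbb E\Sigma-z\sqrt{\operatorname{Var}\Sigma}\big)=Q(z)(1+O(\xi)).\tag{2}$$
In this range, moving $z$ by $O((\ln n)/\sqrt n)$ changes $Q(z)$ by a factor $1+O(\xi)$.

Define
$$g(u)=Q(z_*-u/\kappa)/q_*-1,\qquad\psi(u)=g(u)-u.$$
Then $g(0)=0$ and $g'(u)=\exp(uz_*/\kappa-u^2/(2\kappa^2))$. Log-concavity of $Q$ gives $1+g\le e^u$. Moreover, $g$ is convex for $u\le\kappa z_*$, and $g''=e^u+o(1)$ on $[-1,1]$. Hence, for $u\le\kappa z_*$ and fixed $\eta\in(0,1/2)$,
$$|u|\lesssim\sqrt\psi+\psi,\qquad\psi\ge\tfrac12(1-\eta)\min\{u^2,\eta^2\}.\tag{3}$$

**Lemma 1 (Failure probabilities).**

(a) *If $\rho_c=C-sz$ with $|z|\lesssim\sqrt{\ln n}$, then $q_c\ge Q(z)(1-O(\xi))-n^{-3}$.*

(b) *If $|x-p|\lesssim\sqrt{(\ln n)/n}$ and $u=(p-x)/\omega$, then*
$$q_{c[x]}=q_*(1+g(u))(1+O(\xi))+O(n^{-3}).$$

(c) *For some constant $A$, every code of rate at least $C+A\sqrt{(\ln n)/n}$ succeeds with probability at most $2n^{-3}$. For some $\zeta\asymp\sqrt{(\ln n)/n}$, the same bound holds for the success of $c[x]$ when $x\le p-\zeta$, and for its failure when $x\ge p+\zeta$.*

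*Proof.* Write $\imath_P=\log\big(W_p^n(\mathbf Y|\mathbf X)/(PW_p)^n(\mathbf Y)\big)$. A codeword of type $P$ with decoding set $D$ succeeds with probability at most
$$\Pr(\imath_P>t)+|\mathcal X|^t(PW_p)^n(D).$$
Decoding sets are disjoint, and there are at most $(n+1)^{|\mathcal X|}$ types. Averaging over messages gives, for a constant $A_1$,
$$q_c\ge\min_P\Pr(\imath_P\le n\rho_c-A_1\ln n\mid\mathbf X\text{ has type }P)-n^{-3}.\tag{4}$$

Given such a codeword, $\imath_P$ has independent bounded terms. Its mean is $nI(P,W_p)\le nC-c_0nr^2$ and its variance is $n(V+O(r))$, where $r=\|P-P_p\|$. Here we use that conditional and unconditional variances agree at a capacity-achieving input.

If $r\ge n^{-1/5}$, Hoeffding's inequality makes the probability in (4) at least $1-O(\xi)$. Otherwise, the number of standard deviations by which the threshold lies below the mean is at most
$$z+O(r|z|)-\Omega(\sqrt n\,r^2)+O((\ln n)/\sqrt n)\le z+O((\ln n)/\sqrt n).$$
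Now (2) gives (a).

For $c[x]$, Bayes' rule shows that the sent codeword has score at least $\imath_{P_x}$. The maximum over $W'$ is attained at a conditional type, so an independent codeword satisfies $\mathbb E|\mathcal X|^{\rm score}\le(n+1)^{|\mathcal X||\mathcal Y|}$. Markov's inequality and a union bound give
$$q_{c[x]}\le\Pr\big(\imath_{P_x}\le n\rho_*(x)+O(\ln n)\big)+n^{-3},\qquad\mathbf X\sim P_x^n.\tag{5}$$

In (b), this sum has mean $nC-O(\ln n)$, because the smooth function $x\mapsto I(P_x,W_p)$ is maximized at $p$. Its variance is $n(V+O(|x-p|))$. By (1),
$$\rho_*(x)=C-s(z_*-u/\kappa)+O((\ln n)/n).$$
So (2), (5) and (a) give (b). Part (c) follows from Hoeffding's inequality in (4) and (5), using item 4 of Assumption 1. ∎

**Lemma 2 (Throughput gaps).**

(a) *$v=\rho_*-Cq_*+O(\xi q_0)$.*

(b) *With $d=\Delta_c/q_*+\xi$, every code has $|q_c/q_*-1|\lesssim\sqrt d+d$. In particular, $q_c\lesssim q_0+\Delta_c$.*

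(c) *With $u_c=(\rho_c-\rho_*)/(Cq_*)$ and fixed $\eta\in(0,1/2)$,*
$$\Delta_c\ge\tfrac12(1-2\eta)Cq_*\min\{u_c^2,\eta^2\}-O(\xi q_0).$$

(d) *In the setting of Lemma 1(b), $\Delta_{c[x]}\le Cq_*\psi(u)+O\big(\xi q_0(1+|g(u)|)\big)$.*

*Proof.* Put $\Delta^\circ=\rho_*-Cq_*-\mu_c$, $y=q_c/q_*$ and $z=(C-\rho_c)/s=z_*-u_c/\kappa$. Then, exactly,
$$\Delta^\circ=Cq_*(y-1-u_c)-szq_c.\tag{6}$$
For $c[x]$ we have $u_c=u+O(\xi)$, so Lemma 1(b) gives (d) with $\Delta^\circ$ in place of $\Delta$. Taking $x=p$ gives the lower bound on $v$ in (a).

For an arbitrary code there are three cases.

*Case 1: $\rho_c<C/2$ or $z<0$.* Lemma 1(a,c) gives $\mu_c\le C/2+o(1)$, so $\Delta^\circ\gtrsim1$.

*Case 2: $\rho_c\ge C/2$ and $z>2z_*$.* Here $\rho_*-\rho_c\ge Cq_*\kappa z_*$, so $\Delta^\circ\ge q_*+Cq_c/2$.

*Case 3: $0\le z\le2z_*$.* Put $\beta=y-1-g(u_c)$ and $\psi=\psi(u_c)$. Lemma 1(a) gives $\beta\ge-O(\xi(1+y))$, and (3) gives $y\lesssim1+|\beta|+\psi$. By (6),
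$$\frac{\Delta^\circ}{Cq_*}\ge|\beta|+\psi-O(\xi(1+y))\ge(1-O(\xi))(|\beta|+\psi)-O(\xi).$$

In every case $\Delta^\circ\ge-O(\xi q_0)$. This proves (a), so $\Delta_c=\Delta^\circ+O(\xi q_0)$ and (d) follows. Parts (b) and (c) are immediate in Cases 1 and 2. In Case 3, use (3) and $|y-1|\le|\beta|+\psi+|u_c|$. ∎

Let $J_c=(q_c')^2/(q_c(1-q_c))$ be the Fisher information of an acknowledgement. Set $J_c=0$ if $q_c$ is constant.

**Lemma 3 (Information and tangency).**

(a) *$\omega|q_c'|+\omega^2|q_c''|+\omega^2J_c\lesssim q_c+q_0$. Moreover, $q_c+q_0$ changes by a bounded factor over distances $O(\omega)$.*

(b) *Suppose $\sqrt\xi\le\eta\le1$, $\Delta_c(p)\le\eta^2q_*$ and $|p'-p|\le\eta\omega$. Then*
$$q_c(p')=q_*(1+O(\eta)),\qquad\omega q_c'(p')=q_*(1+O(\eta)),\qquad\mu_c'(p')=-L+O(\eta).$$

*Proof.* (a) Let $S=\partial_p\ln W_p^n(\mathbf Y|\mathbf X)$. Then $q_c'=\mathbb E[FS]$ and $q_c''=\mathbb E[F(S^2+\partial_pS)]$, with $|\partial_pS|\lesssim n$.

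Given the message, $S$ is a sum of independent bounded centered terms. Hoeffding's inequality gives $\mathbb E(S^2-A_2n\ln n)_+\le1$ for some constant $A_2$. Therefore
$$\mathbb E[FS^2]\lesssim(q_c+q_0)/\omega^2.\tag{7}$$
This bounds $q_c''$. Cauchy–Schwarz gives $(q_c')^2\le q_c\mathbb E[FS^2]$, which bounds $q_c'$, and bounds $J_c$ when $q_c\le1/2$. For $q_c>1/2$, use $J_c\le\operatorname{Var}S\lesssim n$. Grönwall's inequality gives the last claim.

(b) Lemma 2(b) and part (a) give the first estimate, together with $|q_c''|\lesssim q_0/\omega^2$ on the interval. Taylor's theorem, Lemma 2(a) and (1) now yield
$$v(p)\pm\eta\omega\mu_c'(p)-O(\eta^2q_0)\le\mu_c(p\pm\eta\omega)\le v(p\pm\eta\omega)\le v(p)\mp\eta\omega L+O(\xi q_0).$$
Thus $\mu_c'(p)=-L+O(\eta)$, and the bound on $q_c''$ extends this to $p'$. Finally, $q_c'=-\mu_c'/\rho_c$ and $\rho_c=C+O(\xi)$. ∎

Since $v$ is a maximum of finitely many smooth functions, Lemma 3(b) gives, for $\sqrt\xi\le\eta\le1$,
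$$v'=-L+O(\sqrt\xi)\ \text{ a.e.},\qquad\Delta_{c^\star(p)}(p')\lesssim\eta|p'-p|\ \text{ if }|p'-p|\le\eta\omega.\tag{8}$$
The second bound has no additive error. This is what permits arbitrarily long horizons.

**Lemma 4 (Probes).** *A finite library with continuous nonincreasing throughput curves has probes with $\bar q=1$. Under Assumption 1, the library of all codes has probes with $\bar q\asymp q_0$.*

*Proof.* Let $x$ be the largest point of $\Theta$ with $v(x)\ge\lambda$, or $x=a$ if there is none. The hypothesis of (P1) implies $p\le x$ and $v(x)\ge\lambda$. That of (P2) implies $v(x)\le\lambda$. For the first claim, use $c^\star(x)$.

For the second claim, fix a small constant $\eta_1$. If $\delta\le\eta_1q_0$, use $c=c^\star(x)$. Under (P1), (8) gives $x-p\lesssim\eta_1\omega$. By Lemma 3(b), $\mu_c$ decreases on $[p,x]$ and $q_c(p)\lesssim q_0$, as required.

If $\delta>\eta_1q_0$, use $c=c[x]$. For every $p\le x$, Lemma 1(b,c) and (1) give $q_c(p)\le q_*(x)(1+O(\xi))$. Hence $\mu_c(p)\ge v(x)-O(\xi q_0)\ge\lambda-\delta/2$.

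Both codes have rate $v(x)+O(q_0)$, which gives (P2). ∎

## B Proofs for Several Channels

### B.1 Proof of Theorem 1

**Lemma 5 (Sweeps).** *Throughout a sweep, $\sum_t(\lambda-\delta-r_t)\le2Kh$. If $v^*\in[\lambda,\lambda+4\delta]$, the sweep fails with probability at most $e^{-\ell}$. If $v^*\le\lambda-2\delta$, a timed sweep passes with probability at most $e^{-\ell}$.*

*Proof.* Each visit contributes at most $h+1\le2h$. Put $\alpha=\ell/h=\delta/(2(\bar q+\delta))$.

For the second claim, consider the best channel, and let $q\le\bar q$ be its failure probability. By (P1), $\lambda-\delta-r_t\le\rho(F_t-q)-\delta/2$. Hence
$$\mathbb Ee^{\alpha(\lambda-\delta-r_t)}\le e^{\bar q\alpha^2-\alpha\delta/2}\le1 .$$
By Ville's inequality, the sweep leaves this channel with probability at most $e^{-\alpha h}=e^{-\ell}$.

For the third claim, the variable $\rho-r_t\in[0,1]$ has conditional mean at least $d=\rho-\lambda+2\delta$. By (P2), $d\le2(\bar q+\delta)$. Conditionally on the past,
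$$\mathbb Ee^{\alpha(r_t-\lambda+\delta)}\le e^{\alpha(d-\delta)-d(\alpha-\alpha^2/2)}\le e^{-\alpha\delta/2}.$$
By the first claim and Markov's inequality, passing has probability at most $e^{2Kh\alpha-N\alpha\delta/2}\le e^{-\ell}$. ∎

*Proof of Theorem 1.* The intervals $\mathcal I_k=[\lambda_k,\lambda_k+4\delta_k]$ are nested, and $\mathcal I_0=[0,1]$. Call $k<k_*$ *bad* if $v^*\in\mathcal I_k$ and either $v^*\notin\mathcal I_{k+1}$ or untimed sweep $k$ fails. By Lemma 5, this has probability at most $2e^{-\ell_k}$.

Let $j$ be the least bad index, or $k_*$ if there is none. Then
$$\mathbb E\delta_j\le\delta_{k_*}+2\sum_ke^{-\ell_k}\delta_k\lesssim\delta_{k_*}.$$

Let $w_t$ be the value of $\lambda-\delta$ for the sweep running at time $t$, with $w_t=0$ after all sweeps. Write $h_k,N_k$ for the parameters at scale $k$. Lemma 5 gives $\sum_t(w_t-r_t)\le4K\sum_kh_k$.

We have $v^*\in\mathcal I_k$ for all $k\le j$. So $v^*-w_t\le2\delta_k$ during each timed sweep with $k\le j$. If $j\ge1$, untimed sweep $j-1$ never fails. Thus $v^*-w_t\le7\delta_j$ in every other round. Since $N_k\delta_k\lesssim Kh_k$,
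$$R_T\lesssim K\sum_kh_k+T\delta_{k_*}\lesssim K(k_*+1)^2+K\bar q/\delta_{k_*}+T\delta_{k_*}.$$
Now $(k_*+1)^2\lesssim\ln^2(e/\bar q)+\bar q/\delta_{k_*}$ and $\delta_{k_*}\asymp\min\{\bar q,\sqrt{K\bar q/T}\}$. This proves the first bound, and Lemma 4 gives the second. ∎

### B.2 Proof of Theorem 2

Constants here may depend on $K$. It suffices to treat ack and cnt. Put $\tau=\omega/\sqrt{q_*}$ for ack, and $\tau=\sqrt{p(1-p)/n}$ for cnt. In both cases,
$$\max_\Theta L\tau\sim\sigma_{\mathsf f},\qquad\omega\lesssim\tau,\qquad\tau/\sqrt T=o(\omega).$$

**A local statistic.** When sending $c^\star(p_0)$, record $\omega F/q_*$ under ack, with constants evaluated at $p_0$. Under cnt, record $(1-F)Z$, where $Z$ is the fraction of flipped bits minus $p_0$. Subtract the mean under $p_0$ and call the result $X$. For $\sqrt\xi\le\eta\le1$ and $|p-p_0|\le\eta\omega$,
$$\mathbb E_pX=(p-p_0)(1+O(\eta)),\quad\operatorname{Var}_pX=\tau^2(1+O(\eta)),\quad\mathbb E_p(X-\mathbb E_pX)^4=o(T\tau^4).\tag{9}$$

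For ack, this follows from Lemma 3(b) and $Tq_*\to\infty$. For cnt, the uncensored variable $Z=p(1-p)S/n+p-p_0$ satisfies these estimates. By (7) and Cauchy–Schwarz,
$$\mathbb E[FZ^2]\lesssim\xi\tau^2,\qquad|\partial_p\mathbb E[FZ]|=|\mathbb E[FZS]|\lesssim\xi.$$
So removing $FZ$ preserves them.

**Stage 1: localization.** Run step 2 of Algorithm 1 with $\ell_k=2\ln T$, until $\delta_k\le\eta_2q_0$ for a small constant $\eta_2$. Then run a timed $\mathrm{Sweep}(\lambda_k,\delta_k,2\ln T)$ on each channel separately, and keep those that pass.

By Lemma 5, except with probability $O(T^{-2}\ln n)$, a best channel is kept and all kept channels have $|v(p_i)-\lambda_k|\le4\delta_k$. By (8), their parameters lie in a known interval of length $O(\eta_2\omega)$. The regret of this stage, including the exceptional event, is $O(\ln n\ln T)=o(\tau\sqrt T)$.

**Stage 2: elimination.** Fix $H\ge1$. Suppose the current interval has length $w$ and midpoint $p_0$, and that $y:=w\sqrt T/\tau>H$.

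Send $c^\star(p_0)$ on each kept channel. Estimate $p_i-p_0$ by the median of $\lceil\sqrt y\rceil$ averages of $X$, each based on a large constant times $\tau^2/w^2$ samples. By (9) and the inequalities of Chebyshev and Hoeffding, all estimates $\hat p_i$ are accurate to $w/16$, except with probability $O(e^{-\sqrt y/8})$.

Keep the channels with $\hat p_i\le\min_j\hat p_j+w/8$. If the estimates are accurate, a best channel survives and all survivors lie in a known interval of length $w/4$. Replace the current interval by a subinterval of length $w/2$ containing its intersection with that interval. Repeat until $y\le H$.

By (8), each round at width $w$ costs $O(w)$. If the first estimation error occurs at width $w$, every later round, including those of Stage 3, also costs $O(w)$, because the intervals are nested. Summing over the geometric sequence of values $y>H$, the cost of this stage and its errors is
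$$\lesssim\tau\sqrt T\sum_y\big(y^{-1/2}+ye^{-\sqrt y/8}\big)\lesssim\tau\sqrt{T/H}.$$

**Stage 3: Gaussian play.** Let $p_0$ be the right endpoint of the final interval. In the absence of errors, each kept channel has $p_i=p_0-\theta_i\tau/\sqrt T$ with $\theta_i\in[0,H]$. Duplicate a kept channel as needed to obtain $K$ arms.

Fix $m$, $\epsilon>0$, and a Gaussian policy whose worst-case regret is at most $\mathcal G_K(m,H)+\epsilon$. When it requests arm $i$, send $c^\star(p_0)$ on that channel $B=\lceil T/m\rceil$ times. Return $-(\tau\sqrt B)^{-1}\sum X$, plus independent $\mathcal N(0,\epsilon^2)$ noise.

Now (9) holds with $\eta=o(1)$, so Lyapunov's central limit theorem applies along every sequence of instances. Convolution with a fixed Gaussian turns weak convergence into convergence in total variation. Each returned observation is therefore within $O(\epsilon)+o(1)$ of $\mathcal N(\theta_i/\sqrt m,1)$, uniformly over instances.

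By (8), a round on channel $i$ costs $(L\tau/\sqrt T)(\max_j\theta_j-\theta_i+o(1))$. Coupling the $m$ observations with Gaussian ones and letting $\epsilon\to0$ gives
$$\limsup\frac{R^*_{\mathsf f}}{\sigma_{\mathsf f}\sqrt T}\le\frac{\mathcal G_K(m,H)}{\sqrt m}+O(H^{-1/2}).$$
Take the infimum over $m$, then let $H\to\infty$. ∎

## C Proof for One Channel (Theorem 3)

**Ramps.** Call a failure at $x\ge p+\zeta$, or a success at $x\le p-\zeta$, an *anomaly*. Suppose none occurs and a ramp starts in $[p+\zeta,p+6w]$. It then ends in $[p-\zeta-3w^2,p+\zeta]$, so the next ramp satisfies the same starting condition.

Each ramp has three failures and $O(1/w)$ successes, and each success loses $O(w)$. The $O(\ln\ln n)$ ramps therefore cost $O(\ln\ln n)$ and take $O(\sqrt n)$ rounds. By Lemma 1(c), an anomaly occurs during them with probability $O(n^{-2})$.

**The starting point.** Write $u=(p-x)/\omega$, and let $u_0$ correspond to the final $\hat x$. The last ramp advances $u$ in steps of $\zeta^2/\omega\asymp q_0\ln^2n$, with independent outcomes.

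For $0\le y\le\ln n$, Lemma 1 and $1+g\le e^u$ bound the expected number of failures at points $u\le-y$ by $O(e^{-y})$. Three failures are needed to stop, so $\Pr(u_0\le-y)\lesssim e^{-3y}$.

For $y=4\ln\ln n$, the formula for $g'$ gives $1+g\gtrsim\ln^4n$ on $[y-1,y]$. Traversing this interval produces $\Omega(\ln^2n)$ expected failures. A Chernoff bound gives $\Pr(u_0>y)\le n^{-3}$.

Discard anomalies and the event $u_0\notin(-\ln n,4\ln\ln n]$, at a total cost of $o(1)$. On the remaining event, the projection interval contains $p$. On that event we also have $\mathbb E\Lambda(u_0)\lesssim(\ln\ln n)^2$, where
$$\Lambda(u)=\begin{cases}\frac12(e^{-u}-1)^2,&u\le0,\\ \frac12u^2,&u\ge0.\end{cases}$$

**Properties of the potential.** Put $D=\Lambda'g$. Throughout the projection interval, where $|u|\lesssim\ln n$,
$$2\Lambda\le D,\qquad0\le2\psi\le D.\tag{10}$$

For $u\le0$, use $|g|\ge1-e^u$ and $\psi\le e^u-1-u\le u^2/2\le\Lambda$.

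For $u\ge0$, we have $g\ge u$. This holds by convexity up to $\kappa z_*$, and beyond that because $g\ge1/(2q_*)-1$. Also $u\ge\ln(1+g)\ge2g/(2+g)$, which rearranges to $2\psi\le ug$.

From (10) and the formula for $\Lambda$,
$$|\Lambda'|+|g|\lesssim\sqrt D+D,\qquad\Lambda''\max\{1,1+g\}\le1+O(\sqrt D+D).\tag{11}$$
Moreover, $\ln\Lambda''$ is Lipschitz.

**Tracking.** Put $\epsilon=(\ln n)^{-1/2}$ and $\alpha_t=1/(\epsilon^{-1}+t\hat q)$. Before projection, $u_t$ changes by $-(1+O(\xi))\alpha_t(F_t-\hat q)$. Projection cannot increase $\Lambda$. By Lemma 1(b) and (1), conditionally on the past,
$$\mathbb E(F_t-\hat q)=q_*g+O(\xi q_0(1+|g|)),\qquad\mathbb E(F_t-\hat q)^2\le(1+O(\xi))\,q_*\max\{1,1+g\}.$$

Apply Taylor's theorem, (11), and the inequality $(\xi+\alpha_t)\sqrt D\le\epsilon D+(\xi+\alpha_t)^2/\epsilon$. Conditionally on the past, this gives
$$\frac{\mathbb E\Lambda(u_{t+1})}{\alpha_t}\le\frac{\Lambda(u_t)}{\alpha_t}-(1-O(\epsilon))q_*D(u_t)+\frac{q_*\alpha_t}2+O\Big(\frac{q_0(\xi^2+\alpha_t^2)}{\epsilon}\Big).$$

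Since $1/\alpha_t-1/\alpha_{t-1}=\hat q$ and $\Lambda\le D/2$, the inequality telescopes. We also have
$$\sum_tq_*\alpha_t\le\ln(1+T/\sqrt n)+O(1),\qquad\sum_tq_0\alpha_t^2\lesssim\epsilon,\qquad Tq_0\xi^2/\epsilon=o(1).$$
Therefore
$$\big(\tfrac12-O(\epsilon)\big)q_*\sum_t\mathbb ED(u_t)\le\tfrac12\ln(1+T/\sqrt n)+O\big(\sqrt{\ln n}\,(\ln\ln n)^2\big).$$
By Lemma 2(d), (10) and (11), round $t$ costs at most $(\frac12+O(\xi))Cq_*D(u_t)+O((\ln n)/n)$. Since $T=o(n)$, summing proves the theorem. ∎

## D Lower Bound Proofs

Let $d_H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$, so that total variation is at most $d_H$. We use the Hellinger chain rule [Jayram, 2009, Foster et al., 2024]. For one policy run in two environments, the value of $d_H^2$ between transcripts is at most a universal constant times the expected sum of the one-round values. The expectation may be taken in either environment.

Integrating $\sqrt{J_c}$ and using Lemmas 3(a) and 2(b) gives, for $|p-p'|\lesssim\omega$,
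$$d_H^2\big(\mathrm{Ber}(q_c(p)),\mathrm{Ber}(q_c(p'))\big)\lesssim\Big(\frac{p-p'}{\omega}\Big)^2\big(q_0+\Delta_c(p)\big).\tag{12}$$

### D.1 Proof of Theorem 4

Give a uniformly random channel parameter $a$, and give all others parameter $b$. With probability at least $1/2$, the first $\lfloor K/2\rfloor$ rounds miss the good channel. The regret is therefore $\Omega(K)$, which settles the case $Tq_0<K$.

Suppose $Tq_0\ge K$, and let $\mathbb P_0$ be the instance with all parameters $b$. We may assume that its regret is at most $Tq_0$, since $Tq_0\ge\sqrt{KTq_0}$.

Let $\mathbb P_i$ lower parameter $i$ by $h=\epsilon\sqrt{Kq_0/T}$. By (12) and the chain rule, $\sum_id_H^2(\mathbb P_0,\mathbb P_i)\lesssim\epsilon^2K$. For a small constant $\epsilon$, the average total variation is at most $1/4$.

Hence some $\mathbb P_i$ uses channel $i$ at most $T/K+T/4\le3T/4$ times in expectation. By (8), its regret is $\Omega(Th)=\Omega(\sqrt{KTq_0})$. ∎

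### D.2 Proof of Theorem 5

Fix $H$. For $\theta\in[0,H]^K$, define the *normalized loss* as $T^{-1}\sum_t(\max_j\theta_j-\theta_{I_t})$. It lies in $[0,H]$.

**Lemma 6 (Bernoulli arms).** *Suppose each pull of arm $i$ yields $d$ independent bits of mean $\varrho-\theta_i\sqrt{\varrho(1-\varrho)/(dT)}$. Assume $\varrho\le1/2$, $T\to\infty$ and $dT\varrho\to\infty$. Then the minimax expected normalized loss is at least $\gamma_K(H)-o(1)$.*

*Proof.* Fix $m$, and divide each arm's observations into batches of $B=\lceil T/m\rceil$ pulls. We simulate a batch from one observation $Y\sim\mathcal N(\theta_i/\sqrt m,1)$. Round
$$dB\varrho-Y\sqrt{dB\varrho(1-\varrho)}$$
to the nearest integer in $[0,dB]$, and place that many ones uniformly at random. By the local limit theorem for the binomial, the error in total variation is $o(1)$, uniformly in $\theta$.

For large $T$, any policy opens between $m$ and $m+K$ batches. Padding with arbitrary pulls gives an $(m+K)$-round Gaussian policy. If the original worst-case loss is $\ell$, this policy has regret at most $\sqrt m(\ell+o(1))+2KH/\sqrt m$.

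Its range of means includes $[0,H/\sqrt{m+K}]$, so its worst-case regret is at least $\gamma_K(H)\sqrt m$. Let $m\to\infty$. ∎

*Proof of Theorem 5.* Fix an interior point $p_0$ of $\Theta$, and take $\tau$ from Appendix B.2. Consider the instances $p_i=p_0-\theta_i\tau/\sqrt T$. By (8), the regret is at least $(1-o(1))L\tau\sqrt T$ times the expected normalized loss.

*Full feedback and counts.* Given the noise vector, the law of $F$ does not depend on $p$. So Lemma 6 applies to full feedback with $d=n$ and $\varrho=p_0$. Its lower bound also holds for cnt.

*Acknowledgements.* We may assume that the worst-case regret is $O_H(\sqrt{Tq_*})$, since otherwise it already exceeds $\gamma_K(H)\sigma_{\rm ack}\sqrt T$. Put
$$\epsilon_i=(p_0-p_i)/\omega=\theta_i/\sqrt{Tq_*}=o(1).$$

Fix a small $\eta$, and call $c$ *regular* if $\Delta_c(p_0)\le\eta^2q_*$. Define a surrogate environment as follows. On channel $i$, a regular code fails with probability $q_c(p_0)(1-\epsilon_i)$, and any other code fails with probability $q_c(p_0)$.

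For a regular code, Lemma 3(b) shows that the true and surrogate probabilities are both of order $q_*$ and differ by $O(\eta\epsilon_iq_*)$. Their squared Hellinger distance is $O(\eta^2\epsilon_i^2q_*)$.

For any other code, $\Delta_c(p_i)>\eta^2q_*/2$. Otherwise Lemma 3(b) at $p_i$ and (8) would give $\Delta_c(p_0)\le\eta^2q_*/2+O(\epsilon_i\omega)$, making $c$ regular. By (12), the squared distance is then $O(\epsilon_i^2\eta^{-2}\Delta_c(p_i))$.

Apply the chain rule in the true environment. The squared distance between the true and surrogate transcripts is
$$\lesssim\eta^2H^2+\frac{H^2R_T}{\eta^2Tq_*}=\eta^2H^2+o(1).$$
The expected normalized losses thus differ by $O(\eta H^2)+o(1)$.

Let $\varrho=q_*(1+O(\eta))$ be the maximum of $q_*$ and all values $q_c(p_0)$ of regular codes. The surrogate can be simulated from one $\mathrm{Ber}(\varrho(1-\epsilon_i))$ bit per pull. For a regular code, retain a one with probability $q_c(p_0)/\varrho$. For any other code, ignore the bit and draw the outcome independently.

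These bits have the form in Lemma 6, with $\theta_i$ replaced by $\beta\theta_i$, where
$$\beta=\sqrt{\varrho/(q_*(1-\varrho))}\in[1,1+O(\eta)].$$
Restricting to $\theta\in[0,H/\beta]^K$ shows that the true worst-case loss is at least $\gamma_K(H)/\beta-O(\eta H^2)-o(1)$. Let $\eta\to0$.

For each feedback model, finish by taking the supremum over $H$ and $p_0$. ∎

### D.3 Proof of Theorem 6

Fix a small $\eta$, and evaluate $C,q_*,\omega$ at $a$. Put a squared-cosine prior on $[a,a+\eta\omega]$. Its Fisher information is $O((\eta\omega)^{-2})$. We may assume that the Bayes regret is at most $\ln n$, since otherwise the claim holds.

Apply Lemma 3(b) when $\Delta_c\le\eta^2q_*$, and Lemmas 3(a) and 2(b) otherwise. Every code then satisfies
$$\omega^2J_c\le(1+O(\eta))q_*+O(\eta^{-2})\Delta_c .$$
So the average Fisher information in the first $t$ rounds is at most
$$\omega^{-2}\big[(1+O(\eta))tq_*+O(\eta^{-2}\ln n)\big].$$

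Let $\hat p_t$ be the point of the prior interval whose value of $\rho_*$ is nearest to $\rho_{c_t}$. By (1) and Lemma 2(c),
$$\Delta_{c_t}(p)\ge(1-O(\eta))\frac{Cq_*}{2}\Big(\frac{\hat p_t-p}{\omega}\Big)^2-O\Big(\frac{\ln n}n\Big).$$

The van Trees inequality [Gill and Levit, 1995] bounds the Bayes squared error from below by the reciprocal of the sum of the prior and average Fisher informations. Hence the Bayes regret is at least
$$(1-O(\eta))\frac C2\sum_{t=1}^T\frac{q_*}{tq_*+O(\eta^{-2}\ln n)}-O\Big(\frac{T\ln n}n\Big).$$
The sum is at least $\ln(1+T/\sqrt n)-O_\eta(\ln\ln n)$, and the last term is $o(\ln n)$. Letting $\eta\to0$ completes the proof. ∎
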